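\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}

\newcommand{\harp}{\upharpoonright}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\cP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\poly}{/\mathrm{poly}}
\newcommand{\bits}{\{0,1\}}

\begin{document}

\title{Polylog Depth and Lowness for NP: An Oracle with an Infinite Polynomial Hierarchy and No Low Set Outside P}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moser constructed polylog deep sets that are weak oracles for exponential time, and left open how this result translates to $\NP$. We construct an oracle relative to which the polynomial hierarchy is infinite, every high set in $\NP$ is $\log^c n$-deep for all $c$, and every set that is low for some level of the hierarchy is in $\cP$. Thus no relativizing argument derives a deep low set, or even a low set outside $\cP$, from an infinite hierarchy. On the other hand, if $\NP$ does not have $p$-measure zero, then for each $c$ it contains a low $\log^c n$-deep set. A second oracle shows that relativizing arguments cannot improve this magnitude: relative to it, $\NP$ does not have $p$-measure zero, the hierarchy is infinite and the high sets are as deep as before, but no single low set is $\log^c n$-deep for all $c$.
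Keywords: logical depth; low hierarchy; polynomial hierarchy; relativization.
\end{abstract}

\section{Introduction}

Logical depth, due to Bennett \cite{Ben}, measures how much shorter the descriptions of a sequence become when the decoder is given more time. It is meant to single out information that helps computation, so it invites comparison with highness and lowness. In computability theory, Moser and Stephan \cite{MS} proved that linear depth forces highness, while depth of smaller magnitude is compatible with lowness.

Moser \cite{Mos} brought this comparison to complexity theory. His polylog depth compares polylogarithmic with quasipolynomial decoding time. His main theorem gives, for each $\epsilon>0$, a $\log^{1/(1+\epsilon)}n$-deep set $A$ with $\mathrm E^A\subseteq\EXP$. It builds on the construction by Book, Orponen, Russo and Watanabe \cite{BORW} of a set outside $\cP$ that is low for $\mathrm E$. He also found deep sets in the degrees that are high for $\mathrm E$, and in $\NP$ provided $\NP$ does not have $p$-measure zero. His last section raises the problem of carrying the highness and lowness results over to $\NP$.

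In this paper we show how far the lowness result can be carried by relativizing arguments. The relevant notions are Sch\"oning's \cite{Sch}: a set $A$ is low if $\Sigma_k^A=\Sigma_k$ for some level $\Sigma_k$ of the polynomial hierarchy, and a set $A\in\NP$ is high if $\Sigma_k^A=\Sigma_{k+1}$ for some $k$. Some hypothesis is needed, since $\cP=\NP$ would leave no deep set in the hierarchy. The natural one is that the hierarchy is infinite. On the high side it has the expected effect. Sets in $\NP\cap\cP\poly$ are low \cite{KS}, so a high set lies outside $\cP\poly$, and its depth exceeds each power of $\log n$ infinitely often.

Our main result (Theorem \ref{t.main}) is that on the low side the hypothesis gives nothing. There is an oracle relative to which the hierarchy is infinite, all high sets are $\log^c n$-deep for every $c$, and \emph{every low set is in} $\cP$. So even the starting point \cite{BORW} of Moser's theorem has no relativizing analogue under this hypothesis.

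Next we consider Moser's hypothesis that $\NP$ does not have $p$-measure zero. A short adaptation of his argument gives, for each $c$, a low $\log^c n$-deep set in $\NP$ (Theorem \ref{t.measure}). We prove that this is the most a relativizing argument can give. Relative to a second oracle the measure hypothesis holds, the hierarchy is infinite, and every high set is $\log^c n$-deep for all $c$, yet the depth of each low set is bounded by a fixed power of $\log n$ (Theorem \ref{t.second}).

The closest earlier results concern particular kinds of low sets. The first level of the low hierarchy is $\NP\cap\coNP$, and it can equal $\cP$ while the polynomial hierarchy is infinite, by Blum and Impagliazzo \cite{BI} (see also \cite{BFKRV}). Kurtz \cite{Kur} gave an oracle with $\cP\ne\NP$ and no sparse set in $\NP-\cP$. Ko \cite{Ko} and Allender and Hemachandra \cite{AH} used oracles to separate levels of the low hierarchy. We know of no published oracle that makes even the second level equal to $\cP$ while the polynomial hierarchy is infinite.

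The difficulty is that we must treat all low sets without knowing why they are low. Our main tool is a lower bound (Lemma \ref{l.main}). Given an arbitrary set without small nondeterministic circuits, it adds a few strings to the oracle so that this set becomes useful at a prescribed level of the hierarchy. Its proof takes the place of a switching lemma, in a setting where the restriction is random only in a one-sided computational sense. After this diagonalization every low set has small nondeterministic circuits, as does its complement. Such sets can be coded into the oracle without collapsing the hierarchy.

\section{Preliminaries}

Logarithms are binary and rounded down, and $[m]=\{0,\dots,m-1\}$. For a set of strings $A$, the \emph{slice} $A^{=n}$ consists of its members of length $n$, and $A^{\le n}$ of those of length at most $n$. We write $A\oplus B=0A\cup1B$, and $A\harp n$ for the first $n$ bits of the characteristic sequence of $A$. $\PL$ is the family of bounds $c\log^c n$.

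As in \cite{ABKMR,Mos}, the universal machine $U$ has random access to its program $p$ and can detect where $p$ ends. For $|x|=n$, $C^t(x)$ is the least length of a $p$ such that, for all $i\le n$ and $b\in\{0,1,\epsilon\}$, $U^p(i,b)$ halts within $t(n)$ steps and accepts iff $x[i]=b$. Here $x[n]=\epsilon$. In statements made relative to an oracle, all machines receive the oracle, including $U$ and the martingales.

Circuits may have oracle gates, and their size is the length of their binary description. So fewer than $2^{w+1}$ circuits have size at most $w$, and each has at most $w$ inputs, gates and wires. A \emph{$\Pi_k^Y$-circuit} has oracle $Y$ and input blocks $z,y_1,\dots,y_k$, and accepts $z$ if $\forall y_1\exists y_2\cdots$ its output is $1$. $\Sigma_k^Y$-circuits are dual, and $\Sigma_1^Y$-circuits are called nondeterministic $Y$-circuits. Families of polynomial size define $\Pi_k^Y\poly$ and $\Sigma_k^Y\poly$. Put
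$$\SN^Y=\NP^Y\poly\cap\coNP^Y\poly .$$
We use two standard facts.
\begin{itemize}
\item[(F1)] Let $k\ge1$. If $O\in\SN^Y$, a $\Sigma_k^O$- or $\Pi_k^O$-circuit can be converted at polynomial cost into one of the same type with oracle $Y$. If $Y\in\NP^O\cap\coNP^O$, then $\Sigma_k^{A\oplus Y}\subseteq\Sigma_k^{A\oplus O}$ for all $A$. In both cases, let the innermost quantifier range over the oracle answers and their certificates.
\item[(F2)] Inclusions of the forms $\Sigma_k^Z\subseteq\Sigma_k^Y\poly$ and $\Sigma_{k+1}^Y\subseteq\Sigma_k^Z$ remain true when $\Sigma$ is replaced by $\Pi$, and when $k$ is increased.
\end{itemize}

For $u\in\bits^{[m]^k}$, the Sipser function is $F^k(u)=\bigwedge_{v_1}\bigvee_{v_2}\cdots u_{v_1\dots v_k}$. A \emph{$(k,s)$-formula} has $k$ alternating levels of AND and OR gates above its literals, with an AND on top. Its fan-in is at most $s$ on the bottom level and at most $2^s$ elsewhere.

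\begin{theorem}[H\aa stad \cite{Has}]\label{t.hastad}
For each $k\ge2$ there is a $\delta>0$ such that, for all large $m$, no $(k,m^\delta)$-formula computes $F^k$.
\end{theorem}
H\aa stad's functions have unequal fan-ins. Up to duality they are restrictions of $F^k$ with a polynomially related parameter.

In a product space, a set of coordinates \emph{forces} an event at a point $\omega$ if the event contains every point that agrees with $\omega$ on this set. The next statement follows by induction from the inequality for two events.

\begin{theorem}[Reimer \cite{Rei}]\label{t.reimer}
Let $E$ be an event in a finite product probability space. The probability that there are $h$ pairwise disjoint sets of coordinates, each forcing $E$, is at most $\Pr[E]^h$.
\end{theorem}

A class has $p$-measure zero (resp.\ $p_2$-measure zero) if one martingale computable in polynomial (resp.\ $2^{\PL}$) time is unbounded on each of its members. By Juedes and Lutz \cite{JL}, the martingale can be taken rational valued and exactly computable, and $\NP$ has $p$-measure zero iff it has $p_2$-measure zero. Both facts relativize.

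\section{Polylog depth and the polynomial hierarchy}

\begin{definition}[Moser \cite{Mos}]
A set $A$ is $m$-deep if for each $t\in\PL$ there is a $t'\in2^{\PL}$ with $C^t(A\harp n)-C^{t'}(A\harp n)\ge m(n)$ for all large $n$. It is $O(1)$-deep if this holds for every constant $m$, and $\PL$-deep if it holds for every $m\in\PL$.
\end{definition}

\begin{definition}[after Sch\"oning \cite{Sch}]
Relative to an oracle $O$, a set $A$ is low if $\Sigma_k^{A\oplus O}=\Sigma_k^O$ for some $k\ge1$. It is high if $A\in\NP^O$ and $\Sigma_{k+1}^O\subseteq\Sigma_k^{A\oplus O}$ for some $k$.
\end{definition}
We do not require low sets to be in $\NP$. Every $\NP$-complete set is high.

\begin{lemma}\label{l.basic}
The following hold relative to every oracle.
\begin{enumerate}
\item No set in $\cP$ is $O(1)$-deep, and no set in $\cP\poly$ is $\PL$-deep.
\item If $A\in\EXP$, then $C^{t'}(A\harp n)\le\log n+O(1)$ for some $t'\in2^{\PL}$.
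\item If $A\in\EXP$ is not $\PL$-deep, then there is a polynomial $q$ such that, for infinitely many $n$, all slices of $A$ up to length $n$ have circuits of size at most $q(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As in \cite{Mos}, describe $A\harp n$ by $n$ and an algorithm for $A$. This gives item 2, and for $A\in\cP$ it gives the same bound with some $t\in\PL$. Prefixes of different lengths need different programs, so for each $t'$ we have $C^{t'}(A\harp n)\ge\log n$ infinitely often. Hence no set in $\cP$ is $O(1)$-deep. For $A\in\cP\poly$, including the advice bounds $C^t(A\harp n)$ by a polylogarithm, for some $t\in\PL$.

In item 3, item 2 yields $t,m\in\PL$ with $C^t(A\harp N)\le m(N)$ for infinitely many $N$. Hardwire the program and take $n=\log N-1$.
\end{proof}

Moser's deep sets in $\NP$ can be made low. It suffices to keep polynomially many bits of each slice of a sufficiently random set.

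\begin{theorem}\label{t.measure}
If $\NP$ does not have $p$-measure zero, then for each $c$ there is a $\log^c n$-deep set $A\in\NP$ with $\Sigma_2^A=\Sigma_2$. This holds relative to every oracle.
\end{theorem}
\begin{proof}
Assume $c\ge2$ is an integer. For a set $R$, let $R^*$ consist of those $x\in R$ that are among the first $|x|^{c+1}$ strings of their length.

Define a martingale as follows. For each large $n$, divide capital $2^{-n}$ evenly among the programs of length at most $2(n+1)^c$. Each program, run for $2^n$ steps per bit, predicts the membership bits of the first $n^{c+1}$ strings of length $n$, and stakes all it holds on each prediction. This is a $p_2$-martingale, so it is bounded on some $R\in\NP$.

Let $t\in\PL$. If $N$ is large and $C^t(R^*\harp N)\le2\log^cN$, then at length $n=\log N-1$ some program is always right. The capital then reaches $2^{n^{c+1}-2(n+1)^c-n-1}$. So this happens for only finitely many $N$, and $R^*$ is $\log^c n$-deep by Lemma \ref{l.basic}(2). Finally $R^*$ is a sparse set in $\NP$, and such sets are low for $\Sigma_2$ \cite{KS}.
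\end{proof}

\section{Highness and depth}

We first build a base oracle that makes all high sets deep, and continues to do so after the two kinds of changes that we make later. Call $G$ \emph{thin} if $|G^{=i}|\le i^{\log i}$ for all $i\ge1$. Call $O$ a \emph{companion} of $Y$ if $Y\in\NP^O\cap\coNP^O$ and $O\in\SN^Y$.

\begin{theorem}\label{t.high}
For every set $R$ there is a set $B=R\oplus B_0$ with the following property. If $G$ is thin and $O$ is a companion of $B\oplus G$, then relative to $O$ every high set is $\PL$-deep and the polynomial hierarchy is infinite.
\end{theorem}

We need a form of Theorem \ref{t.hastad} that tolerates advice depending on the input. The advice is removed by checking it with further alternations, as in Yap's theorem \cite{Yap}. For $u\in\bits^{[m]^{k+4}}$ and $i\in[m]^4$, let $F_i(u)$ be $F^k$ applied to the bits of $u$ whose index begins with $i$.

\begin{lemma}\label{l.advice}
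For each even $k\ge2$ there is a $\gamma>0$ such that the following holds for all large $m$. Let $\psi_{a,i}$ be $(k,m^\gamma)$-formulas, where $i\in[m]^4$ and $a$ takes at most $2^{m^\gamma}$ values. Then there is a $u$ such that for every $a$, some $i$ has $\psi_{a,i}(u)\ne F_i(u)$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l.advice}]
Let $E_a=\bigvee_i\big((\psi_{a,i}\wedge\neg F_i)\vee(\neg\psi_{a,i}\wedge F_i)\big)$. If there is no such $u$, then
$$F^{k+4}=\bigwedge_{a,i_1}\Big(E_a\vee\bigvee_{i_2}\bigwedge_{i_3}\bigvee_{i_4}\psi_{a,(i_1,i_2,i_3,i_4)}\Big).$$
Push negations to the literals and merge adjacent gates of the same type. The gates coming from $E_a$ then lie in the top $k+3$ levels, and we extend these branches with gates of fan-in one. The result is a $(k+4,O(m^\gamma))$-formula. For small $\gamma$ this contradicts Theorem \ref{t.hastad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.high}]
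For $j\ge1$ let $n_j=2^{2^j}$ and $k_j=2\nu+2$, where $2^\nu$ is the largest power of two dividing $j$. \emph{Layer} $j$ is the slice of $B_0$ at length $(k_j+4)n_j$. These lengths increase with $j$. Read layer $j$ as a vector $u^j\in\bits^{[m]^{k_j+4}}$ with $m=2^{n_j}$. For even $k\ge2$ put
$$J_k=\bigcup_{j:\,k_j=k}\{i\in\bits^{4n_j}:F_i(u^j)=1\}\ \in\ \Pi_k^B .$$

\begin{claim}\label{c.base}
$B_0$ can be chosen so that, for each even $k\ge 2$ and all large $j$ with $k_j=k$, the slice $J_k^{=4n_j}$ has no $\Pi_{k-1}^B$-circuit of size at most $2^{\sqrt{n_j}}$.
\end{claim}

Fix the oracle outside layer $j$. On a given input, a $\Pi_{k-1}$-circuit of size $s$ is a $(k,2s)$-formula in $u^j$: its deterministic part is a CNF of width $s$ with at most $2^s$ clauses, and its last quantifier is universal. By Lemma \ref{l.advice}, if $j$ is large in terms of $k$, some choice of $u^j$ defeats all such circuits of size at most $m^\gamma/2$.

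Given $j^*$, start with $B_0$ empty and make these choices in the order $j^*,j^*-1,\dots,1$, skipping those $j$ that are too small. The layers below $j$ receive only $2^{o(n_j)}$ strings. By tabulating them, a circuit of size $2^{\sqrt{n_j}}$ for the finished oracle becomes a circuit of size $2^{o(n_j)}$ for the oracle as it stood after layer $j$ was chosen. So the required bound holds for all $j\le j^*$ above a threshold that depends only on $k_j$. Each of these conditions involves finitely many bits of $B_0$, and the claim follows by compactness.

The indices $j$ with $k_j=k$ form an arithmetic progression. Hence there is an $\epsilon>0$, depending on $k$, such that for \emph{all} large $n$ some slice of $J_k$ at a length at most $n$ needs $\Pi_{k-1}^B$-circuits of size greater than $2^{n^\epsilon}$.

Now let $G,O$ be as in the theorem, and let $A$ be high relative to $O$. By (F1) and (F2), $J_k\in\Pi_k^O\subseteq\Pi_{k-1}^{A\oplus O}$ for some even $k\ge2$. Suppose $A$ is not $\PL$-deep relative to $O$. By Lemma \ref{l.basic}(3), for infinitely many $n$ all slices of $J_k$ up to length $n$ have $\Pi_{k-1}^O$-circuits of size $n^{O(1)}$. By (F1) we can replace $O$ by $B\oplus G$. Tabulating $G$ then gives $\Pi_{k-1}^B$-circuits of size $2^{O(\log^2n)}$, a contradiction.

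In particular the empty set is not high, so the hierarchy is infinite.
\end{proof}

\section{Lowness and depth}

We come to the main result. The oracle has two parts besides $B$. A thin set $G$ destroys the lowness of every set outside $\SN^{B\oplus G}$, and a set $H$ makes the remaining low sets easy.

\begin{theorem}\label{t.main}
There is an oracle relative to which the polynomial hierarchy is infinite, every high set is $\PL$-deep, and every low set is in $\cP$. In particular, relative to this oracle no low set is $O(1)$-deep.
\end{theorem}

We need two lemmas. Fix an even $k\ge2$ and let $l\ge(k+6)n$. Write numbers below $2^n$ with $n$ bits. Parse a string of length $l$ as $vxr$, where $v$ is a $(k+4)$-tuple of numbers, $|x|=n$ and $|r|\ge n$. Given $S\subseteq\bits^n$, $X\subseteq\bits^l$ and $0<m<2^n$, define $u\in\bits^{[m]^{k+4}}$ by
\begin{equation}\label{e.decode}
u_v=1\iff X\text{ contains some }vxr\text{ with }x\in S .
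\end{equation}
Let $L_k(S,X)\subseteq\bits^{5n}$ be the set of pairs $(m,i)$ with $i\in[m]^4$ and $F_i(u)=1$. The last quantifier of $F^k$ is existential, so this set is uniformly $\Pi_k$ in $S\oplus X$. The first lemma says that access to $S$ is essential.

\begin{lemma}\label{l.main}
For each even $k\ge2$ there is a $c$ such that the following holds for all large $n$, whenever $(k+6)n\le l\le w\le2^{n/c}$. Let $B,G$ be any sets with $G^{=l}=\emptyset$. Suppose $S\subseteq\bits^n$ has no nondeterministic $(B\oplus G)$-circuit of size at most $w^c$. Then there is an $X\subseteq\bits^l$ with $|X|\le w^c$ such that $L_k(S,X)$ has no $\Pi_k^{B\oplus(G\cup X)}$-circuit of size at most $w$.
\end{lemma}

The idea is to encode $u$ by strings $vxr$ with $x\in S$, and to hide them among many decoys with $x\notin S$. The decoys do not affect (\ref{e.decode}). But a nondeterministic circuit cannot certify that a string is genuine, so whatever its search is likely to find among genuine strings, it has already found among the decoys. This removes the innermost quantifier.

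\begin{proof}[Proof of Lemma \ref{l.main}]
Take $\gamma$ from Lemma \ref{l.advice} and put
$$m=w^{\lceil5/\gamma\rceil},\qquad V=[m]^{k+4},\qquad N=|V|,\qquad h=2w^3,\qquad K=8wh .$$
Implied constants depend only on $k$. We choose $c$ last, so that $w^c$ exceeds each bound $w^{O(1)}$ below and $64(K+1)Nw\le w^c\le2^n$.

Take a $\Pi_k$-circuit of size at most $w$ and fix all its inputs except the last block. For $X\subseteq\bits^l$, let $f(X)=1$ if some value of that block gives output $1$ with oracle $B\oplus(G\cup X)$. Call such a function $f$ a \emph{search}. There are at most $2^{3w}$ searches. Each evaluation with output $1$, for any $X$, gives a \emph{term} $(P,Q)$ of $f$, where $P$ and $Q$ are the queried strings found to be in $X$ and outside $X$ respectively. They are disjoint, $|P|+|Q|\le w$, and $f(X)=1$ iff some term has $P\subseteq X$ and $Q\cap X=\emptyset$. Fix an ordering of the terms.

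For $D\subseteq\bits^l$ with $|D|\le w^2$, define the \emph{test}
$$f_D(X)=1\iff\text{some term of }f\text{ has }P\subseteq X\text{ and }Q\cap D=\emptyset .$$
Tests are monotone in $X$, and $f(X)\le f_D(X)$ whenever $D\subseteq X$. The number of tests is at most $2^{3w}(2^l+1)^{w^2}\le2^{h-3}$.

Let $T$ be a test, let $|X|\le(K+2)N$, and fix $v,r$. The map $x\mapsto T(X\cup\{vxr\})$ has a nondeterministic $(B\oplus G)$-circuit of size at most $s$, for some $s=w^{O(1)}$. The circuit guesses the last block and a term, verifies the evaluation, and checks $P$ and $Q$ against $X\cup\{vxr\}$ and $D$.

\begin{claim}\label{c.minimax}
There are distributions $\mu_1$ on $S$ and $\mu_0$ on $\bits^n-S$ such that every nondeterministic $(B\oplus G)$-circuit $\Gamma$ of size at most $s$ satisfies
$$\Pr_{x\sim\mu_1}[\Gamma(x)=1]\le\Pr_{x\sim\mu_0}[\Gamma(x)=1]+\frac1{4N}.$$
\end{claim}

This is the minimax argument familiar from hard-core distributions \cite{Imp}. Both $S$ and its complement are nonempty. Let one player choose $x\in S$ and $x'\notin S$, let the other choose $\Gamma$, and let the payoff be $\Gamma(x)-\Gamma(x')$. If the claim fails, the minimax theorem gives a distribution on circuits with expected payoff above $1/(4N)$ against every pair. So for some $\theta$, a random circuit accepts each member of $S$ with probability at least $\theta+1/(8N)$, and each nonmember with probability at most $\theta-1/(8N)$. By Hoeffding's inequality there is a list of $O(nN^2)$ circuits such that $x\in S$ iff at least a fraction $\theta$ of them accept $x$. Guessing their witnesses gives a nondeterministic circuit for $S$ of size $w^{O(1)}$. This contradiction proves the claim.

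\medskip
For $b\in\bits$, a \emph{$b$-batch} is a random set $\{vx_vr_v:v\in V\}$, with $x_v\sim\mu_b$ and $r_v$ uniform, all independent. Draw independent $0$-batches $W_1,\dots,W_K$ and a $1$-batch $\{z_v:v\in V\}$. For $u\in\bits^V$ put
$$Z_u=\{z_v:u_v=1\},\qquad X_u=Z_u\cup W_1\cup\dots\cup W_K .$$
Then $|X_u|\le w^c$, and (\ref{e.decode}) applied to $X_u$ returns $u$.

Let $d=w^2+hw$. Call an outcome of the draw \emph{good for $u$} if, for every search $f$ with $f(X_u)=0$, there are at most $d$ coordinates such that $f(X_{u'})=0$ for all $u'$ agreeing with $u$ on them. Fix $u$. The next three claims show that the outcome is good for $u$ with probability at least $5/8$.

\begin{claim}\label{c.negative}
With probability at least $7/8$, every search $f$ with $f(X_u)=0$ has a set $D\subseteq X_u$ with $|D|\le w^2$ and $f_D(X_u)=0$.
\end{claim}

We use a decoding argument in the style of Razborov \cite{Raz}. Fix $f$, suppose $f(X_u)=0$, and start with $D_0=\emptyset$. As long as $f_{D_{i-1}}(X_u)=1$, let $(P_i,Q_i)$ be the first term with $P_i\subseteq X_u$ and $Q_i\cap D_{i-1}=\emptyset$. Since $f(X_u)=0$, there is an $e_i\in Q_i\cap X_u$. Put $D_i=D_{i-1}\cup P_i\cup\{e_i\}$, so that $|D_i|\le iw$. If no suitable $D$ exists, this continues for $w$ steps. The strings $e_1,\dots,e_w$ are then distinct, and $P_i$ contains none of $e_i,\dots,e_w$.

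The set $X_u$ comes from a list of at most $(K+1)N$ independent samples. Each takes any given value with probability at most $2^{-n}$, because of its part $r$. Fix distinct positions in the list at which $e_1,\dots,e_w$ are to occur. Reveal all other samples first, and then these $w$ samples in order. If the process runs as described, the samples revealed before $e_i$ include all of $P_i$ and lie in $X_u$. So $(P_i,Q_i)$ is also the first term with $P$ among the revealed samples and $Q\cap D_{i-1}=\emptyset$. By induction, the revealed samples determine $D_{i-1}$ and $Q_i$. The next sample lies in $Q_i$ with probability at most $w2^{-n}$. Summing over positions and searches bounds the failure probability by
$$2^{3w}\big((K+1)Nw2^{-n}\big)^w\le1/8,$$
which proves the claim.

\begin{claim}\label{c.decoy}
With probability at least $7/8$, every test $T$ with $T(X_u)=0$ satisfies $\Pr_W[T(X_u\cup W)=1]\le1/4$, where $W$ is a fresh $0$-batch.
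\end{claim}

Fix $T$ and $Z_u$, and let $\beta$ be the probability that $T$ violates the claim. Draw $h$ further $0$-batches $W_{K+1},\dots,W_{K+h}$. Call $E\subseteq\{1,\dots,K+h\}$ an \emph{edge} if $|E|\le w$ and $T(Z_u\cup\bigcup_{i\in E}W_i)=1$. A \emph{transversal} is a set meeting every edge. With probability at least $\beta4^{-h}$ we have $T(X_u)=0$ and $T(X_u\cup W_i)=1$ for all $i>K$. In that case $\{K+1,\dots,K+h\}$ is a minimal transversal. By symmetry, every set of size $h$ is a minimal transversal with probability at least $\beta4^{-h}$.

On the other hand there are at most $w^h$ minimal transversals of size $h$. Indeed, each can be built from the empty set in $h$ steps, by always adding an element of the first edge not yet met. Therefore
$$\beta4^{-h}\le w^h\Big/\binom{K+h}{h}\le(wh/K)^h=8^{-h}.$$
So $\beta\le2^{-h}$, and summing over the tests proves the claim.

\medskip
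For a test $T$ with $T(X_u)=0$, a \emph{block} is a set $I\subseteq\{v:u_v=0\}$ with $|I|\le w$ and $T(X_u\cup\{z_v:v\in I\})=1$. Blocks are nonempty.

\begin{claim}\label{c.blocks}
Condition on any $Z_u,W_1,\dots,W_K$ satisfying the conclusion of Claim \ref{c.decoy}. With probability at least $7/8$, every test $T$ with $T(X_u)=0$ has a set of at most $hw$ coordinates that meets all its blocks.
\end{claim}

Fix such a $T$. Turn a fresh $0$-batch into a fresh $1$-batch one sample at a time. By Claim \ref{c.minimax} and the choice of $s$, each of the $N$ steps raises the probability that $T$ accepts the union of $X_u$ and the batch by at most $1/(4N)$. So for a fresh $1$-batch this probability is at most $1/2$. The samples $z_v$ with $u_v=0$ are independent of the conditioning. By monotonicity, the event $T(X_u\cup\{z_v:u_v=0\})=1$ has probability at most $1/2$.

Every block forces this event. By Theorem \ref{t.reimer}, there are $h$ disjoint blocks with probability at most $2^{-h}$. Otherwise, the union of a maximal family of disjoint blocks has at most $hw$ elements and meets every block. Summing over the tests proves the claim.

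\medskip
Suppose the conclusions of Claims \ref{c.negative}--\ref{c.blocks} hold and $f(X_u)=0$. Take $D$ from Claim \ref{c.negative}, and the set $I^*$ given by Claim \ref{c.blocks} for $f_D$. Let $u'$ agree with $u$ on $I^*\cup\{v:z_v\in D\}$, a set of size at most $d$. Then $D\subseteq X_{u'}$, and so
$$f(X_{u'})\le f_D(X_{u'})\le f_D(X_u\cup X_{u'}).$$
If the right side were $1$, there would be a block inside $\{v:u_v=0,\ u'_v=1\}$, and it would miss $I^*$. So $f(X_{u'})=0$, and the outcome is good for $u$.

Among $N+1$ independent outcomes, none is good for a given $u$ with probability less than $2^{-N-1}$. We can therefore fix a list of $N+1$ outcomes that contains a good one for every $u$. For an outcome $\omega$ in the list and a search $f$, let $g_{\omega,f}$ be the conjunction of all clauses of width at most $d$ implied by the function $u\mapsto f(X_u)$. If $\omega$ is good for $u$, then $g_{\omega,f}(u)=f(X_u)$.

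Let $a=(\omega,\Gamma)$, where $\Gamma$ is a $\Pi_k$-circuit of size at most $w$ for inputs of length $5n$. Form $\psi_{a,i}$ by expanding the first $k-1$ quantifiers of $\Gamma$ on input $(m,i)$, and replacing each resulting search $f$ by $g_{\omega,f}$. The last expanded quantifier is universal, so it merges with these conjunctions. Thus $\psi_{a,i}$ has $k$ levels, bottom fan-in at most $d\le3w^4$, and other fan-ins at most $2^w(2N+1)^d=2^{O(w^4\log w)}$. Since $m^\gamma\ge w^5$, it is a $(k,m^\gamma)$-formula. The index $a$ takes at most $(N+1)2^{w+1}\le2^{m^\gamma}$ values.

Take the $u$ given by Lemma \ref{l.advice}, an $\omega$ in the list that is good for $u$, and the corresponding set $X=X_u$. Every $\Gamma$, run with oracle $B\oplus(G\cup X)$, answers $\psi_{(\omega,\Gamma),i}(u)$ on input $(m,i)$. For some $i$ this differs from $F_i(u)$. So no $\Gamma$ computes $L_k(S,X)$.
\end{proof}

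The sets whose lowness we want to destroy depend on the oracle being built. Call an operator $\Phi$ from sets to sets \emph{local} if there is a polynomial $p$, with $p(n)\ge n$, such that $Y^{\le p(n)}$ determines $\Phi(Y)^{\le n}$. The next lemma is a generic oracle construction, as in \cite{BI}.

\begin{lemma}\label{l.generic}
Let $B$ be a set and let $\Phi_0,\Phi_1,\dots$ be local operators. There is a thin $G$ such that the following holds for $Y=B\oplus G$. If $A=\Phi_e(Y)$ and $\Sigma_k^{A\oplus Y}\subseteq\Sigma_k^Y\poly$ for some $e$ and some $k\ge1$, then $A\in\SN^Y$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{l.generic}]
We may assume that the list is closed under complementing the output. Let $p_e$ be the polynomial of $\Phi_e$. For each $e$ and each even $k\ge2$, put $l(n)=p_e(n)+(k+6)n$ and
$$L_{e,k}=\bigcup_{n\ge1}L_k\big(\Phi_e(Y)^{=n},G^{=l(n)}\big)\ \in\ \Pi_k^{\Phi_e(Y)\oplus Y}.$$
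Requirement $(e,k,j)$ asks that for some $n\ge j$, the slice $L_{e,k}^{=5n}$ have no $\Pi_k^Y$-circuit of size at most $n^j$. If a set $G$ meets it, a finite initial segment of $G$ guarantees this.

Build $G$ by finite extensions, treating each requirement once. If some thin set extends the current segment and meets the requirement, adopt a longer segment of that set which guarantees it. Otherwise append a zero. The resulting set $G$ is thin.

Suppose $A=\Phi_e(Y)\notin\NP^Y\poly$. We show that $G$ meets every requirement $(e,k,j)$. Take $c$ from Lemma \ref{l.main} and let $w=\max(n^j,l(n))$. A circuit with oracle $B\oplus G^{\le p_e(n)}$ can be converted at polynomial cost into one with oracle $Y$. So for infinitely many $n$, the slice $A^{=n}$ has no nondeterministic $(B\oplus G^{\le p_e(n)})$-circuit of size at most $w^c$.

Apply Lemma \ref{l.main} to such an $n$, and put $G'=G^{\le p_e(n)}\cup X$. If $n$ is large, $G'$ extends the segment from which the requirement was treated, and $G'$ is thin because $w^c\le l(n)^{\log l(n)}$. By locality $\Phi_e(B\oplus G')^{=n}=A^{=n}$, so $G'$ meets the requirement. Thus a suitable extension was available, and $G$ meets the requirement too.

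It follows that $L_{e,k}\notin\Pi_k^Y\poly$ for every even $k\ge2$. By (F2), $\Sigma_k^{A\oplus Y}\not\subseteq\Sigma_k^Y\poly$ for every $k\ge1$. The same argument applies to the complement of $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Let $M_0,M_1,\dots$ list the clocked oracle machines for all levels of the polynomial hierarchy, where $M_e$ has polynomial clock $q_e(n)\ge n$. Fix an injective, polynomial time computable and polynomially bounded coding of triples of numbers, with $\langle e,n,s\rangle>s$.

Given any set $Y$, define $H$ and $O=Y\oplus H$ by recursion on length, using the following rule.
\begin{itemize}
\item[$(*)$] Suppose $\ell=\langle e,n,s\rangle$ with $s\ge q_e(n)$, and let $S$ be the set of strings of length $n$ accepted by $M_e^O$. If both $S$ and $\bits^n-S$ have nondeterministic $Y$-circuits of size at most $s$, put $H^{=\ell}=\{x0^{\ell-n}:x\in S\}$. In all other cases put $H^{=\ell}=\emptyset$.
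\end{itemize}
The rule consults $O$ and $Y$ only at lengths below $\ell$. So the recursion is well defined, and the operators $\Phi_e(Y)=L(M_e^{O})$ are local. Every slice of $H$ and of its complement has a nondeterministic $Y$-circuit of size $\ell^{O(1)}$. Hence $O$ is a companion of $Y$.

Take $B$ from Theorem \ref{t.high} with $R=\emptyset$, take $G$ from Lemma \ref{l.generic}, and let $O$ be built from $Y=B\oplus G$. By Theorem \ref{t.high}, relative to $O$ the hierarchy is infinite and all high sets are $\PL$-deep.

Let $A$ be low relative to $O$, at level $k$. Then $A\in\Sigma_k^O$, so $A=\Phi_e(Y)$ for some $e$. By (F1),
$$\Sigma_k^{A\oplus Y}\subseteq\Sigma_k^{A\oplus O}=\Sigma_k^O\subseteq\Sigma_k^Y\poly .$$
Lemma \ref{l.generic} gives $A\in\SN^Y$. Let $s(n)\ge q_e(n)$ be a polynomial bounding the sizes of the two circuit families. By $(*)$, for all $x$ of length $n$,
\begin{equation}\label{e.reduce}
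x\in A\iff x0^{\langle e,n,s(n)\rangle-n}\in H .
\end{equation}
Thus $A\in\cP^O$, and $A$ is not $O(1)$-deep relative to $O$ by Lemma \ref{l.basic}(1).
\end{proof}

By Theorem \ref{t.measure}, $\NP$ has $p$-measure zero relative to this oracle. To restore the measure hypothesis, we hide each slice of the oracle behind a key that the martingales never query, a device used by Wilson \cite{Wil}. The keys can be guessed or supplied as advice, so the preceding arguments still apply.

\begin{theorem}\label{t.second}
There is an oracle relative to which $\NP$ does not have $p$-measure zero, the polynomial hierarchy is infinite, every high set is $\PL$-deep, and every low set is in $\cP\poly$. Hence, relative to this oracle, there is a low $\log^cn$-deep set in $\NP$ for each $c$, but no low set is $\PL$-deep.
\end{theorem}
\begin{proof}
List the polynomially clocked oracle machines, and read the output of each as the fraction of its capital to be bet on the next bit being $1$. An invalid output means $1/2$. For every oracle this defines martingales $d_1,d_2,\dots$ with initial capital $1$. Delay the first bet of each $d_i$ so that, for every oracle and every $n$, evaluating all of them on all prefixes of a string shorter than $2^{n+1}$ takes at most $2^{n^2/2}$ queries in total. Put $d=\sum_i2^{-i}d_i$. A delay does not spoil success, so if $d^O$ is bounded on a set, then so is every $p$-martingale with oracle $O$.

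Given sets $R$ and $Y$, we define keys $\lambda_n\in\bits^{n^2}$, sets $H$ and $L$, and an oracle $O=\bigcup_nO_n$ in stages. At stage $n$, define $H^{=n}$ by the rule $(*)$, choose $\lambda_n$ as described below, and put
\begin{align*}
L^{=n}&=\{x\in\bits^n:\lambda_nx\in R\},\\
O_n&=\lambda_n00\,Y^{=n}\ \cup\ \lambda_n01\,H^{=n}\ \cup\ \lambda_n10\,L^{=n}\ \cup\ \{\lambda_n110^n\}.
\end{align*}
The strings of $O_n$ have length $n^2+n+2$. So the part of $O$ consulted by $(*)$ at stage $n$ is determined by $O_{<n}=\bigcup_{i<n}O_i$.

Let $\sigma$ be the characteristic string of $L$ at lengths below $n$, which is also determined by $O_{<n}$. For $\lambda\in\bits^{n^2}$, let $\rho_\lambda$ list the bits $R(\lambda x)$ for $x\in\bits^n$. Call $\lambda$ \emph{safe} if, with oracle $O_{<n}$,
\begin{enumerate}
\item $d(\sigma\tau)\le(1+2^{-n})\,d(\sigma)$ for every prefix $\tau$ of $\rho_\lambda$, and
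\item no query made in evaluating $d$ on the prefixes of $\sigma\rho_\lambda$ begins with $\lambda$.
\end{enumerate}
Let $\lambda_n$ be the first safe key, or $0^{n^2}$ if there is none.

\begin{claim}
There is an $R$ such that, for all large $n$ and every possible $O_{<n}$, a safe key exists.
\end{claim}

Fix a possible $O_{<n}$ and choose $R$ uniformly at random. The strings $\rho_\lambda$ are independent and uniform. By the maximal inequality for martingales, each $\lambda$ satisfies condition 1 with probability at least $1-1/(1+2^{-n})\ge2^{-n-1}$. The probabilities of violating condition 2 sum to at most $2^{n^2/2}$, because the $\rho_\lambda$ are identically distributed and each query begins with at most one key. So for large $n$ the expected number of safe keys is at least
$$2^{n^2-n-1}-2^{n^2/2}\ge2^{n^2/2}.$$
By independence, no key is safe with probability at most $\exp(-2^{n^2/2})$. Over all choices of keys and slices there are only $2^{O(2^n)}$ possibilities for $O_{<n}$. The claim follows from a union bound and the Borel--Cantelli lemma.

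\medskip
Fix this $R$. The operators $\Phi_e(Y)=L(M_e^O)$ are again local. Take $B=R\oplus B_0$ from Theorem \ref{t.high}, take $G$ from Lemma \ref{l.generic}, and build $O$ from $Y=B\oplus G$.

The key $\lambda_n$ can be guessed and then verified by the query $\lambda_n110^n$. Hence $Y\in\NP^O\cap\coNP^O$ and $L\in\NP^O$. We have $H\in\SN^Y$ and $R\in\cP^Y$, so with the keys as advice, $O\in\SN^Y$. Thus $O$ is a companion of $Y$, and Theorem \ref{t.high} applies. As in the proof of Theorem \ref{t.main}, every low set reduces to $H$ by (\ref{e.reduce}). With the keys as advice $H\in\cP^O\poly$, so every low set is in $\cP^O\poly$.

Let $n$ be large. By condition 2 at stages $n,n+1,\dots$, the evaluation of $d$ along $L$ through length $n$ is the same with oracle $O$ as with oracle $O_{<n}$. Condition 1 and the convergence of $\prod_n(1+2^{-n})$ now show that $d^O$ is bounded on $L$. So $\NP$ does not have $p$-measure zero relative to $O$. The last sentence of the theorem follows from Theorem \ref{t.measure} and Lemma \ref{l.basic}(1).
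\end{proof}

\section{Discussion}

Moser also suggests adapting polylog depth to compare $\cP$ with $\NP$. One way is to replace the quasipolynomial time decoder by a polylogarithmic time decoder with an $\NP$ oracle. Our theorems hold for this notion with the same proofs. About the stronger decoder they use only that different lengths need different programs, and that prefixes of $\NP$ sets have programs of length $\log n+O(1)$.

Theorems \ref{t.main} and \ref{t.second} limit relativizing proofs. They do not rule out deep low sets in the unrelativized world, where a set in $\NP\cap\coNP$ that needs superpolynomial circuits at all large lengths would be both low and $\PL$-deep.

Theorem \ref{t.main} makes the low hierarchy as small as it can be. We do not know whether the high hierarchy can be made as small as possible at the same time, with every high set Turing complete for $\NP$.

\end{document}
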